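\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Non-Markovian networks in critical loading\\ with state dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
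\noindent We prove a heavy traffic limit theorem for open single class networks whose rates change to leading order when the queue lengths change on the diffusion scale. One group of primitive processes obeys a joint functional limit theorem with a continuous limit, and may have any dependence structure. The remaining primitives are independent and of renewal or mixing type. The limit solves a reflected equation in which each noise runs on its own state dependent clock. We obtain convergence and uniqueness in law in two cases. In the first, the clocks of the first group are proportional and the coefficients are Lipschitz; this contains the theorem of Lee and Puhalskii. In the second, the clocks need not be proportional, but the rates are smooth and uniformly positive, the second group supplies nondegenerate noise, and the limits of the first group satisfy Brownian-type moment bounds. This covers generalised Jackson networks with nondeterministic service times and dependent arrival streams.
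\end{abstract}

\noindent{\it Keywords: state dependent networks, heavy traffic, multiple time changes, uniqueness in law, generalised coupling}

\noindent{\it AMS Subject Classifications:} Primary 60F17; secondary 60K25, 60H10, 90B15

\section{Introduction}

In many service and communication systems the pace of work responds to congestion: sources are throttled and servers speed up. A weak response alters only the mean flow. A strong one also alters the size of the fluctuations. At the same time, the traffic offered to such systems is often correlated, both in time and across sources. This paper treats the two features together.

We use the model of Lee and Puhalskii \cite{LP}. It is an open network of $K$ single server stations, in which arrivals and services are generated by running given counting processes, the primitives, at rates depending on the queue-length vector $Q^n$. Their main result \cite[Theorem 3.3]{LP} gives the limit of $Q^n/\sqrt n$ when the primitives satisfy a functional limit theorem with a continuous limit. The leading terms of their rates are functions of $Q^n/n$, which tends to zero. The limit noises therefore run on deterministic linear clocks, and state dependence survives only in the drift.

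Here the leading terms are functions of $Q^n/\sqrt n$. We divide the primitives into a \emph{general} group $\cG$, which may have any dependence structure, and a group of independent \emph{mixing} primitives, such as renewal processes and Bernoulli routing. Either group may be empty. The limit equation is
\[
X=\Gamma\Bigl(X_0+\int_0^\cdot a(X)\,ds+\sum_{k\in\cG}W_k\Bigl(\int_0^\cdot g_k(X)\,ds\Bigr)+\int_0^\cdot\sigma(X)\,dB\Bigr),
\]
where $\Gamma$ is the Skorohod map, the $W_k$ are the limits of the general primitives, the $g_k$ are their limit rates, and the Brownian term comes from the mixing primitives.

Theorem \ref{main} gives convergence and uniqueness in law in two cases. In the first, the $g_k$ are multiples of one uniformly positive function and the coefficients are Lipschitz. This case is elementary and contains the theorem of \cite{LP}. The second case is the main contribution. The $g_k$ need not be proportional, provided that they are uniformly positive with bounded Lipschitz gradients, $\sigma$ is nondegenerate, and the increments of the $W_k$ have moments of at most Brownian order. The $W_k$ may be correlated Brownian motions, or fractional Brownian motions with Hurst index at least $1/2$. Thus the limit need be neither Markov nor a semimartingale.

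The earlier limit theorems with a state dependent diffusion coefficient that we know of derive a martingale structure from all of the primitives. Yamada \cite{Yam}, Mandelbaum and Pats \cite{MP} and Kushner \cite[Chapter 8]{Kus} work mainly with Markovian models or stochastic intensities. Atar and Miyazawa \cite{AM} treat one queue with renewal primitives and piecewise constant rates. The closest result is that of Miyazawa \cite[Theorem 4.1]{Miy}, who obtains a reflected diffusion for networks with independent renewal primitives and i.i.d.\ routing under Lipschitz-type conditions. For smooth rates and nondeterministic service times, Corollary \ref{jackson} removes both the renewal assumption on the arrival streams and their mutual independence. We do not treat discontinuous limit rates, as \cite{AM} does, or state dependent routing.

The difficulty is uniqueness. The clocks solve a multiparameter time change equation in the sense of Kurtz \cite{Kur}, whose right-hand side is no smoother than $W_k$. Moreover, a discrepancy $\delta$ between clocks can leave a lasting discrepancy of order $\sqrt\delta$ in the reflection term. We fix the paths of the $W_k$ and steer the solution of a regularised equation towards a given solution, at a vanishing Girsanov cost. This is the generalised coupling method of Kulik and Scheutzow \cite{KS}. Our control acts on the difference of the states and on its time integral, as in couplings for kinetic equations \cite{GW}. The cost is small because visits to the boundary are rare. The clocks are then compared by a dyadic argument in the manner of Davie \cite{Dav}, used at the critical exponent $1/2$. That noise can restore weak uniqueness for a coordinate on which it acts only indirectly was shown, without reflection, by Chaudru de Raynal \cite{CdR}.

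Section \ref{model} contains the model and the hypotheses. The limit theorem is stated and proved in Section \ref{results}, and is applied to generalised Jackson networks in Section \ref{example}. The deterministic comparison of clocks is proved in the appendix.

We write $\Rightarrow$ for convergence in distribution, $|\cdot|$ for the Euclidean norm and for the length of an interval, $e_i$ for the unit vectors, $\mathbf 1=\sum_ie_i$, and $S=\R^K_+$. For a function $f$ and an interval $I=[s,t]$, we put $f_I=f(t)-f(s)$ and $\osc(f,I)=\sup_{u,v\in I}|f(u)-f(v)|$. Processes are random elements of Skorohod spaces. A sequence is $\mathbb C$-tight if it is tight and its limit points are continuous. The constant $C$ may change from line to line.

\section{The state dependent queueing network}\label{model}
\subsection{The network equations}

Let $\cJ\subseteq\{1,\dots,K\}$ be the set of stations with external arrivals. The primitives of the $n$th network are processes $N^{A,n}_i$, $i\in\cJ$, and $N_i^{D,n}$, $\Phi^n_i$, $1\le i\le K$. The first two kinds are nondecreasing, right-continuous, $\Z_+$-valued and start at zero. The $j$th entry of $\Phi^n_i(m)\in\Z_+^K$ counts those of the first $m$ departures from station $i$ that join station $j$. The rates $\lambda^n,\mu^n:S\to S$ are Borel functions, with $\lambda^n_i=0$ and $A^n_i=0$ for $i\notin\cJ$. The queue lengths obey
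\begin{equation}\label{net}
\begin{aligned}
Q^n(t)&=Q^n(0)+A^n(t)+\sum_{j=1}^K\Phi^n_j(D^n_j(t))-D^n(t),\\
A^n_i(t)&=N^{A,n}_i\Bigl(\int_0^t\lambda^n_i(Q^n(s))\,ds\Bigr),\\
D^n_i(t)&=N^{D,n}_i\Bigl(\int_0^t\mu^n_i(Q^n(s))1_{\{Q^n_i(s)>0\}}\,ds\Bigr).
\end{aligned}
\end{equation}
We assume throughout that \eqref{net} has a $\Z_+^K$-valued c\`adl\`ag solution. This is so, for instance, if the rates are bounded for each $n$ and the $N_i^{D,n}$ have unit jumps; see \cite[Lemma 2.1]{LP} for rates of linear growth. The rates are constant between jumps, so the solution is determined from one jump to the next. In particular, its path up to time $t$ depends only on $Q^n(0)$ and on the portions of the primitives used by time $t$.

\subsection{Assumptions on the rates and the primitives}

Let $P$ be a substochastic matrix with rows $p_i^T$, let $R=I-P^T$, and put $X^n=Q^n/\sqrt n$. We label the primitives by the set $\cP$ of pairs $(A,i)$, $(D,i)$, $(\Phi,i)$, and attach to them the $\R^K$-valued processes
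\begin{gather*}
\xi^n_{A,i}(t)=\frac{N_i^{A,n}(nt)-nt}{\sqrt n}\,e_i,\qquad
\xi^n_{D,i}(t)=-\frac{N_i^{D,n}(nt)-nt}{\sqrt n}\,Re_i,\\
\xi^n_{\Phi,i}(t)=\frac{\Phi^n_i(\lfloor nt\rfloor)-p_int}{\sqrt n}.
\end{gather*}
Fix a partition $\cP=\cG\cup\cM$. The basic conditions are as follows.
\begin{itemize}
\item[(B1)] $P$ has spectral radius less than one.
\item[(B2)] Uniformly on compact subsets of $S$,
\begin{gather*}
\lambda^n(\sqrt nx)/n\to\lambda(x),\qquad \mu^n(\sqrt nx)/n\to\mu(x),\\
a^n(x):=\bigl(\lambda^n(\sqrt nx)-R\mu^n(\sqrt nx)\bigr)/\sqrt n\to a(x),
\end{gather*}
where $\lambda$ and $\mu$ are bounded and continuous, and $a$ is continuous with at most linear growth. We put $g_{A,i}=\lambda_i$ and $g_{D,i}=g_{\Phi,i}=\mu_i$.
\item[(B3)] $(X^n(0),(\xi^n_k)_{k\in\cP})\Rightarrow(X_0,(W_k)_{k\in\cP})$, where the $W_k$ are continuous.
\item[(B4)] The processes $\xi^n_l$, $l\in\cM$, are independent of one another and, jointly, of $(X^n(0),(\xi^n_k)_{k\in\cG})$. For $l\in\cM$, the function $g_l$ is Lipschitz and bounded away from zero, $W_l$ is a driftless Brownian motion with covariance matrix $\Sigma_l$, and
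\begin{equation}\label{mix}
\EE\bigl[F\bigl(\xi^n_l(v+\cdot)-\xi^n_l(v)\bigr)\bigm|\xi^n_l(s),\,s\le u\bigr]\to\EE F(W_l)
\end{equation}
in probability, for all $0\le u<v$ and all bounded continuous $F$.
\end{itemize}
Condition (B2) forces $\lambda=R\mu$, which is critical loading. Condition (B4) is void if $\cM=\emptyset$. Given the Brownian limit, \eqref{mix} holds whenever the strong mixing coefficient between the history up to $u$ and the increments after $v$ tends to zero. We check it for renewal processes in Section \ref{example}. Set
\[
\cA(x)=\sum_{l\in\cM}g_l(x)\Sigma_l,\qquad\sigma(x)=\cA(x)^{1/2}.
\]
The matrices $\cA(x)$ have a common range, on which they are uniformly positive definite. Hence $\sigma$ is bounded and Lipschitz. We shall need \emph{one} of the next two conditions.
\begin{itemize}
\item[(C1)] The function $a$ is Lipschitz, and $g_k=c_k\theta$ for $k\in\cG$, where the $c_k\ge0$ are constants and $\theta$ is Lipschitz, bounded and bounded away from zero.
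\item[(C2)] The matrix $\sum_{l\in\cM}\Sigma_l$ is positive definite. For $k\in\cG$, the function $g_k$ is bounded away from zero and has a bounded Lipschitz gradient, and for all $p\ge2$ and $T>0$,
\begin{equation}\label{mom}
\EE|W_k(t)-W_k(s)|^p\le C_{p,T}|t-s|^{p/2},\qquad s,t\in[0,T].
\end{equation}
\end{itemize}
The hypotheses (A0)--(A5) of \cite{LP} imply (B1)--(B4) and (C1) with $\cM=\emptyset$ and $\theta=1$. Indeed, (B2) then holds with constant $\lambda$ and $\mu$, equal to the values at the origin of the fluid-scale rates of \cite{LP}.

\section{Main results}\label{results}

Introduce the clocks
\begin{gather*}
\tau^n_{A,i}(t)=\frac1n\int_0^t\lambda^n_i(Q^n)\,ds,\qquad
\tau^n_{D,i}(t)=\frac1n\int_0^t\mu^n_i(Q^n)1_{\{Q^n_i>0\}}\,ds,\\
\tau^n_{\Phi,i}(t)=D^n_i(t)/n,
\end{gather*}
and let $Y^n_i(t)=n^{-1/2}\int_0^t\mu^n_i(Q^n)1_{\{Q^n_i=0\}}\,ds$. Centring each term of \eqref{net} gives
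\begin{equation}\label{pre}
X^n(t)=X^n(0)+\int_0^ta^n(X^n)\,ds+\sum_{k\in\cP}\xi^n_k(\tau^n_k(t))+RY^n(t).
\end{equation}
We use the following facts from \cite{HR} and \cite[Section 14.2]{Whi}.

\begin{proposition}\label{sk}
Assume {\rm(B1)}. For each c\`adl\`ag $\psi$ with $\psi(0)\in S$ there is a unique pair $(\phi,\eta)$ such that $\phi=\psi+R\eta$ takes values in $S$, $\eta$ is nondecreasing, $\eta(0)=0$, and $\int1_{\{\phi_i>0\}}\,d\eta_i=0$ for all $i$. The map $\psi\mapsto(\phi,\eta)$ is Lipschitz for the uniform norm on $[0,T]$, with a constant depending only on $R$. Moreover, $\eta$ is the least nonnegative nondecreasing function for which $\psi+R\eta\ge0$.
\end{proposition}

We write $\phi=\Gamma(\psi)$ and call $\eta$ the regulator. By minimality, lowering $\psi$ raises $\eta$. Restarting at the left end of an interval $I$ and comparing with a constant input gives
\begin{equation}\label{osc}
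\osc(\phi,I)+\osc(\eta,I)\le C\osc(\psi,I).
\end{equation}
In \eqref{pre}, $Y^n$ is the regulator. The limit equation is
\begin{equation}\label{lim}
X=\Gamma\Bigl(X_0+\int_0^\cdot a(X)\,ds+\sum_{k\in\cG}W_k\Bigl(\int_0^\cdot g_k(X)\,ds\Bigr)+\int_0^\cdot\sigma(X)\,dB\Bigr).
\end{equation}
A \emph{solution} is a continuous adapted process $X$ satisfying \eqref{lim} on a filtered space that carries a standard $K$-dimensional $(\cF_t)$-Brownian motion $B$ and an $\cF_0$-measurable copy of $(X_0,(W_k)_{k\in\cG})$. Thus the entire paths of the $W_k$ are known at time zero.

\begin{theorem}\label{main}
Assume {\rm(B1)--(B4)} and either {\rm(C1)} or {\rm(C2)}. Then \eqref{lim} has a solution $X$, its law is unique, and $X^n\Rightarrow X$ as $n\to\infty$.
\end{theorem}

The first two lemmas show that limit points exist and solve \eqref{lim}. The rest of the section concerns uniqueness.

\begin{lemma}\label{tight}
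Under {\rm(B1)--(B3)} the sequence $(X^n,\tau^n,\xi^n)$ is $\mathbb C$-tight. Every limit point $(X,\tau,W)$ satisfies
\[
\tau_k=\int_0^\cdot g_k(X)\,ds,\qquad X=\Gamma\Bigl(X(0)+\int_0^\cdot a(X)\,ds+\sum_{k\in\cP}W_k\circ\tau_k\Bigr).
\]
\end{lemma}

\begin{proof}
Choose $c$ with $g_k\le c-1$ and $|a(x)|\le(c-1)(1+|x|)$. Fix $T$ and $N$, and let $\rho^n=\inf\{t:|X^n(t)|>N\}$. For large $n$, by (B2), the arrival and service clocks are at most $cT$ on $[0,T\wedge\rho^n]$, and $|a^n(x)|\le c(1+|x|)$ for $|x|\le N$. By (B3), with probability tending to one the routing clocks are at most $cT+1$ on that interval. On this event, \eqref{pre}, Proposition \ref{sk} and Gronwall's inequality give
\[
\sup_{t\le T\wedge\rho^n}\bigl(|X^n(t)|+|Y^n(t)|\bigr)\le C_T\Bigl(1+|X^n(0)|+\sum_k\sup_{u\le cT+1}|\xi^n_k(u)|\Bigr),
\]
with $C_T$ independent of $N$. Hence $\lim_N\limsup_n\PP(\rho^n\le T)=0$, and $X^n$, $Y^n$ are stochastically bounded on $[0,T]$.

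Idleness changes $\tau^n_{D,i}$ by $Y^n_i/\sqrt n$, and $\tau^n_{\Phi,i}-\tau^n_{D,i}\to0$ by (B3). Therefore $\tau^n_k-\int_0^\cdot g_k(X^n)\,ds$ and $\int_0^\cdot(a^n-a)(X^n)\,ds$ tend to zero uniformly on $[0,T]$ in probability. So the clocks and the drift are $\mathbb C$-tight. The remaining claims follow from (B3) and the continuity of composition and of $\Gamma$ at continuous paths.
\end{proof}

The next proof uses the notion of a nonanticipating time change from \cite{Kur} and \cite[Chapter 6]{EK}.

\begin{lemma}\label{ident}
Under {\rm(B1)--(B4)} every limit point $X$ solves \eqref{lim}, on an extension of its probability space.
\end{lemma}

\begin{proof}
Let $\Psi_t$ consist of $(W_k)_{k\in\cG}$ and of the processes $X$, $\tau$ and $W_l\circ\tau_l$, $l\in\cM$, stopped at $t$. Put $\cF_t=\sigma(\Psi_t)$, and define $\Psi^n_t$ likewise. Fix numbers $u_l<v_l$, $l\in\cM$, and a bounded continuous $f$ such that $f(\Psi_t)=0$ unless $\tau_l(t)<u_l$ for all $l\in\cM$. By the jump-to-jump construction, $f(\Psi^n_t)$ is a function of $X^n(0)$, $(\xi^n_k)_{k\in\cG}$ and the restrictions of the $\xi^n_l$ to $[0,u_l]$. Condition on these variables, apply (B4), and pass to the limit. For bounded continuous $F_l$ we obtain
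\[
\EE\Bigl[f(\Psi_t)\prod_{l\in\cM}F_l\bigl(W_l(v_l+\cdot)-W_l(v_l)\bigr)\Bigr]=\EE f(\Psi_t)\prod_{l\in\cM}\EE F_l(W_l).
\]
The identity extends to bounded measurable $f$ that vanish in the same way. Apply it on the events $\{u_l-\eta\le\tau_l(t)<u_l,\ l\in\cM\}$, with $u_l\in\eta\mathbb N$ and $v_l=u_l+\eta$. Sum over $u$ and let $\eta\to0$. It follows that, given $\cF_t$, the processes $W_l(\tau_l(t)+\cdot)-W_l(\tau_l(t))$ are independent Brownian motions with covariances $\Sigma_l$.

Put $M_l=W_l\circ\tau_l$. For $t\le T$ and a constant $b\ge T\max_l\sup g_l$, we deduce that
\begin{align*}
\EE[W_l(b)\mid\cF_t]&=M_l(t),\\
\EE[W_l(b)W_{l'}(b)^T\mid\cF_t]&=M_l(t)M_{l'}(t)^T+1_{\{l=l'\}}(b-\tau_l(t))\Sigma_l.
\end{align*}
Thus $\sum_{l\in\cM}M_l$ is a continuous martingale with bracket $\int_0^\cdot\cA(X)\,ds$. On an extension of the space it equals $\int_0^\cdot\sigma(X)\,dB$ for a standard Brownian motion $B$.
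\end{proof}

We now isolate the property of the paths of $W_k$ that is needed. Extend all paths as constants to the left of zero. Let $V_j(w,I)$ be the sum of $\osc(w,I')^2$ over the dyadic intervals $I'$ of length $2^{-j}$ that meet $I$. Call a vector-valued path $w$ \emph{regular} if it is locally H\"older of every order less than $1/2$ and, for every $T$,
\begin{equation}\label{reg}
\lim_{s\downarrow0}\ \liminf_{q\to\infty}\ \sup_{I\subset[-T,T],\,|I|\le s}\ \frac1q\sum_{j=1}^qV_j(w,I)=0.
\end{equation}

\begin{lemma}\label{regular}
Under \eqref{mom}, the path of $W=(W_k)_{k\in\cG}$ is a.s.\ regular.
\end{lemma}

\begin{proof}
Kolmogorov's criterion gives the H\"older property, and also $\EE\osc(W,I')^4\le C|I'|^2$ for $I'$ in a bounded set. By Minkowski's inequality, $q^{-1}\sum_{j\le q}V_j(W,I)$ has $L^2$ norm at most $C(|I|+1/q)$. Choose $O(1/s)$ intervals of length $2s$ so that each $I$ in \eqref{reg} lies in one of them. The supremum in \eqref{reg} then has second moment at most $Cs^{-1}(s+1/q)^2$. By Fatou's lemma its lower limit has second moment at most $Cs$. This lower limit is monotone in $s$, so it tends to zero a.s.
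\end{proof}

Until the proof of Theorem \ref{main}, assume (B1), let $g=(g_k)_{k\in\cG}$ and $\sigma$ be as under (C2), and fix a deterministic regular path $w=(w_k)_{k\in\cG}$. Note that $\sigma^{-1}$ is bounded. For $u\in\R^\cG$ write $w(u)=\sum_kw_k(u_k)$. Given $x\in S$ and $u\in\R_+^\cG$, consider
\begin{equation}\label{quenched}
X=\Gamma\Bigl(x+w(\tau)-w(u)+\int_0^\cdot\sigma(X)\,dB\Bigr),\qquad\tau=u+\int_0^\cdot g(X)\,ds,
\end{equation}
and denote the regulator by $Y$. We first show that a solution is seldom close to the boundary.

\begin{lemma}\label{boundary}
Let $X$ solve \eqref{quenched} and let $\kappa\in(0,1/100)$. For $h>0$, let $\chi_j$ be the indicator of the event that $\min_iX_i(t)\le h^{2/3}$ for some $t\in[jh,(j+1)h]$. With probability tending to one as $h\to0$,
\begin{equation}\label{count}
\sum_{j=j_0}^{j_0+N-1}\chi_j\le h^{-\kappa}\sqrt N\qquad\text{for all $j_0\ge0$, $N\ge1$ with }(j_0+N)h\le2.
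\end{equation}
\end{lemma}

\begin{proof}
Put $\alpha=1/2-\kappa/4$ and $\beta=h^{1/2+\kappa/4}$. By \eqref{osc} and the Burkholder--Davis--Gundy inequality, for all $p\ge1$ and $s<t\le2$,
\begin{equation}\label{incr}
\EE\bigl[\osc((X,Y),[s,t])^p\mid\cF_s\bigr]\le C_p(t-s)^{\alpha p}.
\end{equation}
Fix $j\ge1$, let $s=(j-1)h$, and write $\PP_s$ for $\PP(\,\cdot\mid\cF_s)$. On $[s,s+2h]$ define
\begin{align*}
\psi^0(t)&=X(s)+w\bigl(\tau(s)+(t-s)g(X(s))\bigr)-w(\tau(s))\\
&\qquad+\sigma(X(s))(B(t)-B(s)),\\
\psi^1(t)&=\psi^0(t)-\beta\min\{(t-s)/h,1\}\mathbf 1.
\end{align*}
Let $(X^0,Y^0)$ and $(X^1,Y^1)$ solve the corresponding Skorohod problems, started at time $s$. By \eqref{incr}, the uniform distance between $\psi^0$ and the input of $X$ restarted at $s$ has conditional $L^p$ norm at most $C_p(h^{\alpha+\alpha^2}+h^{\alpha+1/2})\le C_ph^{0.7}$. So, outside an event of $\PP_s$-probability $O(h^2)$,
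\begin{equation}\label{freeze}
|X-X^0|+|Y-Y(s)-Y^0|\le h^{2/3}\quad\text{on }[s,s+2h].
\end{equation}
If \eqref{freeze} holds and $\chi_j=1$, then $X^0_i(t)\le2h^{2/3}$ for some $i$ and some $t\ge s+h$. Since $Y^1\ge Y^0\ge0$,
\[
0\le X^1_i(t)=X^0_i(t)-\beta+[R(Y^1-Y^0)(t)]_i\le2h^{2/3}-\beta+Y^1_i(t).
\]
Hence $|Y^1(s+2h)|\ge\beta-2h^{2/3}$.

Under $\PP_s$, the law of $\psi^1$ is a Cameron--Martin shift of the law of $\psi^0$, of norm $b\le C\beta/\sqrt h=Ch^{\kappa/4}$. Its density $L$ satisfies $\EE[L1_{\{L>2\}}]\le2^{-p}e^{p(p+1)b^2/2}$, which is $O(h^2)$ for $p=1/b$. Thus $\PP_s(\psi^1\in\cdot)\le2\PP_s(\psi^0\in\cdot)+O(h^2)$. Using \eqref{freeze} again and $h^{2/3}=o(\beta)$, we get
\begin{align*}
\PP_s(\chi_j=1)&\le2\PP_s\bigl(|Y(s+2h)-Y(s)|\ge\beta/2\bigr)+O(h^2)\\
&\le\frac4\beta\,\EE\bigl[\mathbf 1^T(Y(s+2h)-Y(s))\mid\cF_s\bigr]+O(h^2).
\end{align*}
The constants here are deterministic. Summing over $j$ and applying \eqref{incr}, we find that for $j_0\le m<j_0+N$,
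\[
\EE\Bigl[\sum_{j=m}^{j_0+N-1}\chi_j\Bigm|\cF_{mh}\Bigr]\le2+C(Nh)^\alpha/\beta\le c_N:=Ch^{-\kappa/2}\sqrt N.
\]
Expand the $p$th power of the sum in \eqref{count} into ordered products and condition successively. As $\chi_j$ is $\cF_{(j+1)h}$-measurable, the $p$th moment is at most $p!(1+c_N)^p$. Markov's inequality with large $p$ and a union bound over the $O(h^{-2})$ pairs $(j_0,N)$ finish the proof.
\end{proof}

The next lemma is deterministic. Let $\zeta\le1$, let $X,X':[0,\zeta]\to S$ be continuous, and put $\tau=u+\int_0^\cdot g(X)\,ds$ and $\tau'=u+\int_0^\cdot g(X')\,ds$. For an interval $I\subset[0,\zeta]$ set
\[
\omega(I)=\osc(X,I)+\sum_{k\in\cG}\osc\bigl(w_k,\ \tau_k(I)+[-|I|,|I|]\bigr).
\]
Given $\delta>0$ and $y\in[0,1)$, let $\cD_y$ be the family of intervals $y+2^{-j}[i,i+1]$, $i\in\Z$, $j\ge0$, that lie in $[0,\zeta]$ and have length at least $\delta^2$.

\begin{lemma}\label{clocks}
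There is $\gamma_*>0$ depending only on $g$, and for each $\Lambda\ge1$ there is $\delta_0>0$ depending only on $g$ and $\Lambda$, with the following property. Let $\delta\le\delta_0$, $U=X-X'-w(\tau)+w(\tau')$ and $J=\int_0^\cdot U\,ds$. Suppose that
\begin{itemize}
\item[\rm(a)] $X$ on $[0,\zeta]$, and each $w_k$ on $\tau_k([0,\zeta])+[-1,1]$, are H\"older of order $0.49$ with constant $\Lambda$;
\item[\rm(b)] $\sum_{I\in\cD_y}\omega(I)^2\le\gamma_*\log_2(1/\delta)$ for every $y$;
\item[\rm(c)] $\sup_{[0,\zeta]}|J|+\int_0^\zeta|U|^2+\bigl(\int_0^\zeta|U|\bigr)^{0.51}\bigl(\int_0^\zeta|J|\bigr)^{0.49}\le\delta^{1.03}$.
\end{itemize}
Then $|\tau-\tau'|<\delta$ on $[0,\zeta]$.
\end{lemma}

The proof is in the appendix. We come to the central step.

\begin{proposition}\label{unique}
For every regular $w$ and all $x$ and $u$, the joint law of $(X,B)$ is the same for all solutions of \eqref{quenched}.
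\end{proposition}

\begin{proof}
It suffices to find, for each bounded set of values of $u$, a time $T_0>0$ such that uniqueness holds on $[0,T_0]$ for these $u$ and all $x$. Indeed, the clocks are bounded on bounded intervals, and under a regular conditional law given the past up to $t$, the shifted pair solves \eqref{quenched} from $(X(t),\tau(t))$; cf.\ \cite[Section 6.2]{SV}. Uniqueness then propagates in steps of length $T_0$.

Let $(X,B)$ be any solution. We shall exhibit its law on $[0,T_0]$ as the limit of a sequence of laws that does not depend on the solution.

\smallskip
\emph{Step 1: choice of $T_0$ and of the scales.} Let $T_0<1$ and $M^0=\int_0^\cdot\sigma(X)\,dB$. For a dyadic interval $I$, the variable $\osc(M^0,I)^2$ has conditional mean at most $C|I|$ given the past, and second moment at most $C|I|^2$. The compensated sum over level $j$ therefore has variance $O(2^{-j})$. By the Borel--Cantelli lemma,
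\[
\limsup_jV_j(M^0,[0,T_0])\le CT_0\quad\text{a.s.}
\]
Each $\tau_k$ has derivative bounded above and away from zero. So, as $I$ runs over a grid of mesh $2^{-j}$ in $[0,T_0]$, each interval $\tau_k(I)+[-|I|,|I|]$ meets boundedly many dyadic intervals of length $2^{-j}$, and conversely. All these intervals lie in a deterministic interval $I_k\ni u_k$ of length $CT_0$. By \eqref{osc}, for $\delta=2^{-q/2}$, any $\zeta\le T_0$ and any $y$,
\[
\sum_{I\in\cD_y}\omega(I)^2\le C\sum_{j=1}^q\Bigl(V_j(M^0,[0,T_0])+\sum_kV_j(w,I_k)\Bigr).
\]
The constants in this step depend only on $g$, $\sigma$ and $R$. By \eqref{reg} we can therefore choose $T_0$ and a sequence $q\to\infty$ such that, a.s., condition (b) of Lemma \ref{clocks} holds for all large $q$ in the sequence. These choices depend only on the coefficients, on $w$ and on the bounded set of values of $u$. Condition (a) holds with an a.s.\ finite $\Lambda$ independent of $q$. From now on $\delta=2^{-q/2}\to0$ along this sequence, and
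\[
\eps=\delta^{0.49},\qquad H=\delta^{0.55},\qquad h=\delta^{0.6}.
\]

\emph{Step 2: a controlled process.} Choose Lipschitz functions $w^\delta_k$ with $w_k^\delta(u_k)=w_k(u_k)$ such that $|w^\delta(v)-w(v)|\le\delta^2$ for all clock values $v$ attainable by time one. With $w^\delta$ in place of $w$, equation \eqref{quenched} has a unique strong solution, by Proposition \ref{sk} and Picard iteration. Let $\Pi^\delta$ be the joint law on $[0,T_0]$ of that solution and its Brownian motion.

On the space carrying $(X,B)$, solve
\[
X'=\Gamma\Bigl(x+w^\delta(\tau')-w(u)+\int_0^\cdot\sigma(X')\,dB+\int_0^\cdot c\,ds\Bigr),\qquad\tau'=u+\int_0^\cdot g(X')\,ds,
\]
with regulator $Y'$, where the feedback $c$ is given by
\begin{gather*}
U=X-X'-w(\tau)+w^\delta(\tau'),\qquad J=\int_0^\cdot U\,ds,\\
Z=U+J/H,\qquad c=Z/h+U/H.
\end{gather*}
This is again a Lipschitz equation for $X'$. Let $v=R^{-1}\mathbf 1$. Then $v\ge\mathbf 1$ and $P^Tv=v-\mathbf 1\le\rho v$, where $\rho=1-1/\max_iv_i<1$. Put $C_1=6\|R\||v|/(1-\rho)$. Let $\zeta$ be the minimum of $T_0$ and the first time $t$ at which one of the following occurs:
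\begin{equation}\label{stop}
\begin{gathered}
|\tau(t)-\tau'(t)|\ge\delta,\qquad|J(t)|\ge\eps H,\\
|Z(t)|\ge C_1\eps,\qquad\int_0^t|c|^2ds\ge\delta^{0.05}.
\end{gathered}
\end{equation}
After $\zeta$ we continue $X'$ with $c=0$. With $M=\int_0^\cdot(\sigma(X)-\sigma(X'))\,dB$, we have $Z(0)=J(0)=0$ and, on $[0,\zeta]$,
\begin{equation}\label{ZJ}
dZ=-h^{-1}Z\,dt+dM+R\,d(Y-Y'),\qquad \dot J=Z-J/H.
\end{equation}
For small $\delta$, the H\"older property of $w$ gives $|w(\tau)-w^\delta(\tau')|\le\eps$ on $[0,\zeta]$. Consequently, on that interval,
\begin{equation}\label{close}
|X-X'-Z|\le2\eps,\qquad|X-X'|\le(C_1+2)\eps<h^{2/3}.
\end{equation}

\emph{Step 3: $\PP(\zeta=T_0)\to1$.} By \eqref{close}, the bracket of $M(\cdot\wedge\zeta)/\eps$ has a derivative bounded uniformly in $\delta$. The $0.49$-H\"older seminorms of these martingales are therefore tight. We have
\[
\int_s^te^{-(t-r)/h}dM(r)=e^{-(t-s)/h}M_{[s,t]}+\frac1h\int_s^te^{-(t-r)/h}M_{[r,t]}\,dr
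\]
and $h^{0.49}=\delta^{0.294}$. So, with probability tending to one,
\begin{equation}\label{conv}
\Bigl|\int_s^te^{-(t-r)/h}dM(r)\Bigr|\le\eps\delta^{0.29}\qquad\text{for all }s\le t\le\zeta.
\end{equation}
We work on the event where \eqref{conv} holds, \eqref{count} holds with $h^{-\kappa}=\delta^{-0.005}$, condition (b) of Lemma \ref{clocks} holds, and $\delta\le\delta_0(\Lambda)$. Its probability tends to one. We show that on it, for small $\delta$, none of the thresholds \eqref{stop} is reached.

First consider $Z$. Let $\tilde Z=R^{-1}Z$ and $z=\sup_{t\le\zeta}\max_i|\tilde Z_i(t)|/v_i$. If $X_i(s)=0$, then $Z_i(s)\le2\eps$ by \eqref{close}, so
\[
\tilde Z_i(s)=Z_i(s)+[P^T\tilde Z(s)]_i\le2\eps+\rho v_iz.
\]
Given $t\le\zeta$, let $s$ be the last zero of $X_i$ in $[0,t]$, or $s=0$ if there is none. On $[s,t]$ the function $Y_i-Y'_i$ is nonincreasing. By \eqref{ZJ} and \eqref{conv},
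\[
\tilde Z_i(t)\le e^{-(t-s)/h}\tilde Z_i(s)+C\eps\delta^{0.29}\le3\eps+\rho v_iz.
\]
The zeros of $X'_i$ give the same bound for $-\tilde Z_i(t)$. Thus $z\le3\eps/(1-\rho)$, and $|Z|\le C_1\eps/2$ on $[0,\zeta]$.

Next let $s$ be the last time in $[0,t]$ at which $\min_iX_i\le h^{2/3}$, or $s=0$ if there is none. By \eqref{close}, both $Y$ and $Y'$ are constant on $[s,t]$. Hence \eqref{ZJ} and \eqref{conv} give
\[
|Z(t)|\le C\eps\sum_{j:\,jh\le t}\chi_je^{-(t-jh)/h}+\eps\delta^{0.29}.
\]
Integrate this and apply \eqref{count}. For any $L\in[h,1]$ and any interval $I\subset[0,\zeta]$ with $|I|\le L$,
\begin{equation}\label{L1}
\int_I|Z|\,dt\le C\eps\bigl(\delta^{-0.005}\sqrt{hL}+L\delta^{0.29}\bigr).
\end{equation}
By \eqref{ZJ}, $J(t)=\int_0^te^{-(t-r)/H}Z(r)\,dr$. Using \eqref{L1} with $L=H$, we obtain $|J|\le C\eps H\delta^{0.02}<\eps H$. Using it with $L=1$, we obtain
\[
\int_0^\zeta|Z|\le C\delta^{0.78},\qquad\int_0^\zeta|J|\le H\int_0^\zeta|Z|\le C\delta^{1.33},\qquad\int_0^\zeta|U|\le C\delta^{0.78}.
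\]
Since $|Z|+|U|\le C\eps$, it follows that
\[
\int_0^\zeta(|Z|^2+|U|^2)\le C\delta^{1.27},\qquad\int_0^\zeta|c|^2\le Ch^{-2}\delta^{1.27}=C\delta^{0.07}<\delta^{0.05}.
\]

Finally, the functions $U$ and $J$ of Lemma \ref{clocks} differ from the present ones by at most $\delta^2$. Because $\eps H=\delta^{1.04}$ and $0.78\cdot0.51+1.33\cdot0.49>1.04$, condition (c) holds for small $\delta$. The lemma gives $|\tau-\tau'|<\delta$ on $[0,\zeta]$. Therefore $\zeta=T_0$.

\smallskip
\emph{Step 4: change of measure.} Put $B'=B+\int_0^\cdot\sigma(X')^{-1}c\,ds$. By \eqref{stop}, $\int_0^{T_0}|\sigma(X')^{-1}c|^2ds\le C\delta^{0.05}$ surely. By Girsanov's theorem, $B'$ is a Brownian motion under a measure $\PP'$ whose density satisfies
\[
\EE\Bigl(\frac{d\PP'}{d\PP}-1\Bigr)^2\le\exp(C\delta^{0.05})-1\to0.
\]
Under $\PP'$ the pair $(X',B')$ has law $\Pi^\delta$. Under $\PP$, by Step 3 and \eqref{close}, $(X',B')\to(X,B)$ uniformly on $[0,T_0]$ in probability. So $\Pi^\delta$ converges weakly to the law of $(X,B)$ on $[0,T_0]$. Neither $\Pi^\delta$ nor the sequence of $\delta$ depends on the solution, and the proposition follows.
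\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
By Lemmas \ref{tight} and \ref{ident}, only uniqueness in law remains. As $(X_0,(W_k)_{k\in\cG})$ is $\cF_0$-measurable, we may condition on it and treat it as a deterministic pair $(x,w)$.

Assume (C1). Let $\vartheta$ be the inverse of $\int_0^\cdot\theta(X)\,ds$ and let $\hat X=X\circ\vartheta$. Then $\hat B=\int_0^{\vartheta(\cdot)}\theta(X)^{1/2}dB$ is a Brownian motion, and
\[
\hat X=\Gamma\Bigl(x+\int_0^\cdot\frac a\theta(\hat X)\,ds+\sum_{k\in\cG}w_k(c_k\,\cdot)+\int_0^\cdot\frac\sigma{\sqrt\theta}(\hat X)\,d\hat B\Bigr).
\]
The coefficients are locally Lipschitz with linear growth, so this equation has a unique strong solution. Since $\vartheta=\int_0^\cdot\theta(\hat X)^{-1}ds$, the law of $X$ is unique.

Assume (C2). By Lemma \ref{regular} we may take $w$ regular. Fix $T$. Let $L$ be the stochastic exponential of $-\int_0^\cdot(\sigma^{-1}a)(X)^TdB$ and let $\rho_N=\inf\{t:|X(t)|\ge N\}$. Under $L(T\wedge\rho_N)\cdot\PP$, the process $X$ has no drift up to $\rho_N$. As $\sigma$ and $g$ are bounded, \eqref{osc} shows that $\{\rho_N\le T\}$ has probability $O(1/N)$ under this measure. Hence $\EE L(T)=1$.

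Under $L(T)\cdot\PP$, the process $X$ solves \eqref{quenched} on $[0,T]$ with $u=0$ and Brownian motion $\bar B=B+\int_0^\cdot(\sigma^{-1}a)(X)\,ds$. Each step in the proof of Proposition \ref{unique} uses the solution over at most two units of time, so the law of $(X,\bar B)$ on $[0,T-2]$ is determined. Since $1/L(T-2)$ is a functional of that path, the law of $X$ on $[0,T-2]$ under $\PP$ is determined too. As $T$ is arbitrary, the proof is complete.
\end{proof}

\section{Generalised Jackson networks with dependent arrivals}\label{example}

Let $N^{D,n}_i=N^D_i$ be a renewal process whose intervals are positive with mean one and variance $s_i\in(0,\infty)$. Other means can be absorbed in the rates. Let the routing decisions at station $i$ be i.i.d.\ with probabilities $p_{ij}$. Suppose that the service and routing sequences are independent of one another and of the pair $(Q^n(0),N^{A,n})$. Suppose also that the rates are bounded for each $n$. Of the arrivals we ask that
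\begin{equation}\label{arr}
\Bigl(X^n(0),\ \Bigl(\frac{N_i^{A,n}(n\,\cdot)-n\,\cdot}{\sqrt n}\Bigr)_{i\in\cJ}\Bigr)\Rightarrow\bigl(X_0,(W^A_i)_{i\in\cJ}\bigr),
\end{equation}
where the $W_i^A$ are continuous and satisfy \eqref{mom}. Put
\[
\cA(x)=\sum_{i=1}^K\mu_i(x)\bigl(s_i(Re_i)(Re_i)^T+\diag(p_i)-p_ip_i^T\bigr).
\]

\begin{cor}\label{jackson}
In this setting assume {\rm(B1)} and {\rm(B2)}. Suppose that the $\mu_i$ and the $\lambda_i$, $i\in\cJ$, are bounded away from zero, and that the $\lambda_i$ have bounded Lipschitz gradients. Then $X^n\Rightarrow X$, where $X$ is the solution, unique in law, of
\[
X=\Gamma\Bigl(X_0+\int_0^\cdot a(X)\,ds+\sum_{i\in\cJ}e_iW^A_i\Bigl(\int_0^\cdot\lambda_i(X)\,ds\Bigr)+\int_0^\cdot\cA(X)^{1/2}dB\Bigr).
\]
If the $W_i^A$ are independent driftless Brownian motions with variances $c_i$, independent of $X_0$, then $X$ is the reflected diffusion with drift $a(x)$ and covariance matrix $\cA(x)+\sum_{i\in\cJ}c_i\lambda_i(x)e_ie_i^T$.
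\end{cor}

\begin{proof}
Let $\cG$ consist of the arrival primitives. Donsker's theorem and its renewal version give (B3), with $\Sigma_{D,i}=s_i(Re_i)(Re_i)^T$ and $\Sigma_{\Phi,i}=\diag(p_i)-p_ip_i^T$. As $R$ is invertible, (C2) holds.

For routing, \eqref{mix} follows from the independence of the increments. For a renewal primitive, let $T^n$ be the first renewal after $nu$. The process restarted at $T^n$ is a copy of the original, independent of the history up to $nu$. Call its scaled version $\hat\xi^n$. When $T^n\le nv$, the increments of $\xi^n_l$ after $v$ are those of $\hat\xi^n$ after $v-T^n/n$. Since $T^n/n\to u$ in probability and $\hat\xi^n$ is $\mathbb C$-tight, they differ negligibly from those of $\hat\xi^n$ after $v-u$. This gives \eqref{mix}, and Theorem \ref{main} applies.

For the last claim, replace the arrival primitives by independent renewal processes with mean one and variances $c_i$. The limit in \eqref{arr} is unchanged, and hence so is the law of $X$. Now apply Theorem \ref{main} to the new networks with $\cG=\emptyset$.
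\end{proof}

\begin{remark}
Condition \eqref{mom} holds for every Gaussian process with $\EE|W(t)-W(s)|^2\le C_T|t-s|$ on $[0,T]$. This includes the Gaussian limits of superpositions of many stationary renewal streams; see \cite[Section 7.2]{Whi}. The condition is used only through Lemma \ref{regular}, so it can be replaced by a.s.\ regularity of the paths. By localisation, It\^o processes with locally bounded coefficients are then covered as well.
\end{remark}

\begin{remark}
Positive definiteness cannot be omitted from (C2). Take two stations in tandem, with $\cM=\emptyset$. Toss a fair coin at the times $1/2,1,3/2,\dots$. Let $N_1^A=N_1^D$ count heads, let $N^A_2$ count tails, and let $N_2^D(t)=\lfloor t\rfloor$. Put $Q_1^n(0)=1$ and
\[
\lambda^n_1=\mu^n_1=n,\qquad\lambda^n_2(x)=n+n\tanh\bigl((x_2-2)^+/\sqrt n\bigr),\qquad\mu^n_2=\lambda^n_2+n.
\]
All the other hypotheses hold, with $a=0$, and $Q_1^n\equiv1$. If $Q^n_2(0)=0$, then $Q^n_2\le1$ for all time and $X^n\to0$.

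If instead $Q^n_2(0)=\lfloor\eps\sqrt n\rfloor$ with $\eps>0$, then by Lemma \ref{tight} every limit point satisfies $X_2(t)\ge(W(t+\Delta(t))-W(t))^+$. Here $W$ is a Brownian motion of variance $1/2$, and $\Delta=\int_0^\cdot\tanh X_2\,ds$ is positive on $(0,1]$. For $r=2^{-j}$, call the cell $2ir+[0,2r]$ good if $W(2ir+t)-W(2ir+s)\ge\sqrt r$ for all $s\in[0,r/4]$ and $t\in[r/2,2r]$. Cells are good independently, with a probability $p>0$ not depending on $r$. While $\Delta\in[r/2,r]$, each good cell raises $\Delta$ by at least $(r/4)\tanh\sqrt r$, so this period contains $O(r^{-1/2})$ good cells. By Hoeffding's inequality and the Borel--Cantelli lemma, a.s.\ for small $r$ every subinterval of $[0,1]$ of length $r^{1/3}$ contains at least $pr^{-2/3}/4$ good cells. So $\Delta$ spends at most $r^{1/3}$ of the time interval $[0,1]$ in $[r/2,r]$.

Summing over $r$ bounds $\Delta(1)$ below by a positive functional of $W$ that does not involve $\eps$. If $\eps=\eps_n\to0$ slowly enough, the limit data are the same as for $Q_2^n(0)=0$, but $X^n$ does not tend to zero.
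\end{remark}

\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[\bf Proof of Lemma \ref{clocks}]
The constants $C$, $C_2$ and those implied by $O(\cdot)$ depend only on $g$. Put $\alpha=0.49$ and $\Delta=\tau-\tau'$. Let $G$ be the Jacobian matrix of $g$, and let $G_k=G/g_k$. These matrix functions are bounded and Lipschitz. By (a), $\omega(I)\le C\Lambda|I|^\alpha$.

We first choose the grid. The sum of $|J_I|$ over the intervals of $\cD_y$ of a given length $\ell\le\zeta$, averaged over $y\in[0,1)$, equals
\[
\frac1\ell\int_0^{\zeta-\ell}|J(s+\ell)-J(s)|\,ds\le\min\Bigl\{\int_0^\zeta|U|,\ \frac2\ell\int_0^\zeta|J|\Bigr\}.
\]
Multiply by $\ell^\alpha$ and sum over dyadic $\ell$. The result is at most $C(\int|U|)^{1-\alpha}(\int|J|)^\alpha$. By (c) we can fix $y$ such that $\cD=\cD_y$ satisfies
\begin{equation}\label{grid}
\sum_{I\in\cD}|I|^\alpha|J_I|\le C\delta^{1.03}.
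\end{equation}

We claim that there is $\ell_0\in(0,1)$, depending on $g$ and $\Lambda$, such that the following holds for small $\delta$. If $r\in[\delta^{1.02},\delta]$ is a power of two, and $|\Delta|\le r$ on an interval $I^*\subset[0,\zeta]$ with $|I^*|\le\ell_0$, then
\begin{equation}\label{claim}
|\Delta_{I^*}|\le\frac r4+C_2\,r\sum_{I\in\cD,\ I\subset I^*}\omega(I)^2.
\end{equation}

To prove it, put
\[
d_k=w_k(\tau_k)-w_k(\tau'_k),\qquad m_k=\int_0^1w_k(\tau'_k+\theta\Delta_k)\,d\theta.
\]
Then $X-X'=U+\sum_kd_k$, so
\begin{equation}\label{taylor}
\dot\Delta=G(X)\Bigl(U+\sum_kd_k\Bigr)+O\Bigl(|U|^2+\sum_k|d_k|^2\Bigr),\quad|\dot\Delta|\le C\Bigl(|U|+\sum_k|d_k|\Bigr).
\end{equation}
For $I=[s,t]\in\cD$ with $I\subset I^*$ and $|I|\ge r$, define
\[
\Xi(I)=\sum_k\Delta_k(s)\,G_k(X(s))\,(m_k)_I+G(X(s))J_I,\qquad\varrho(I)=\Delta_I-\Xi(I).
\]
On such an interval, both $\tau_k$ and $\tau'_k$ take values in $\tau_k(I)+[-|I|,|I|]$. Hence $|d_k|$, $|w_k(\tau'_k)-m_k(s)|$ and $|(m_k)_I|$ are at most $\omega(I)$, and
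\begin{equation}\label{germ}
|\Xi(I)|\le C\bigl(r\,\omega(I)+|J_I|\bigr).
\end{equation}

Suppose first that $|I|=r$. Differentiating $\Delta_km_k=\int_{\tau'_k}^{\tau_k}w_k$ gives
\[
\frac d{dt}\bigl[\Delta_k(m_k-m_k(s))\bigr]=g_k(X)\,d_k+\bigl(w_k(\tau'_k)-m_k(s)\bigr)\dot\Delta_k.
\]
Therefore
\[
\int_Ig_k(X)\,d_k\,dt=\Delta_k(s)(m_k)_I+O\Bigl(\omega(I)\int_I|\dot\Delta|\Bigr).
\]
Integrate \eqref{taylor} over $I$, write $G(X)d_k=G_k(X)g_k(X)d_k$, and freeze $G_k(X)$, and the factor $G(X)$ in front of $U$, at time $s$. Since $\omega(I)\int_I|U|\le r\omega(I)^2+\int_I|U|^2$, we obtain
\begin{equation}\label{base}
|\varrho(I)|\le C\Bigl(r\,\omega(I)^2+\int_I|U|^2\Bigr).
\end{equation}

Now let $|I|>r$, and let $I'$ and $I''$ be the left and right halves of $I$. Then
\[
\Xi(I')+\Xi(I'')-\Xi(I)=\sum_k\bigl(\Delta_kG_k(X)\bigr)_{I'}(m_k)_{I''}+\bigl(G(X)\bigr)_{I'}J_{I''}.
\]
Here $|(\Delta_kG_k(X))_{I'}|\le C(|\Delta_{I'}|+r\omega(I))$ and $|\Delta_{I'}|\le|\varrho(I')|+|\Xi(I')|$. With \eqref{germ}, this yields
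\begin{align*}
|\varrho(I)|\le{}&(1+C\omega(I))\bigl(|\varrho(I')|+|\varrho(I'')|\bigr)\\
&+Cr\,\omega(I)^2+C\omega(I)\bigl(|J_{I'}|+|J_{I''}|\bigr).
\end{align*}
Take $\ell_0$ so small that the product of the factors $1+C\Lambda\ell^\alpha$ over dyadic $\ell\le\ell_0$ is at most $2$. Iterating down to length $r$ and using \eqref{base}, we get
\begin{equation}\label{rem}
|\varrho(I)|\le C\sum_{I'\in\cD,\ I'\subset I}\Bigl(r\,\omega(I')^2+\Lambda|I'|^\alpha|J_{I'}|\Bigr)+C\int_I|U|^2.
\end{equation}

Split $I^*$ into its maximal grid intervals of length at least $r$, and at most two end pieces of length at most $r$. There are at most two maximal intervals of each length. By \eqref{taylor}, (a) and (c), each end piece contributes at most $C(\Lambda r^{1+\alpha}+(r\delta^{1.03})^{1/2})$ to $|\Delta_{I^*}|$. Combining \eqref{grid}, \eqref{germ}, \eqref{rem} and (c), we find that
\begin{align*}
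|\Delta_{I^*}|\le{}&C_2\,r\sum_{I\in\cD,\ I\subset I^*}\omega(I)^2+C\Lambda\ell_0^\alpha\,r\\
&+C\Bigl((\Lambda+\log_2(1/\delta))\delta^{1.03}+\Lambda r^{1+\alpha}+(r\delta^{1.03})^{1/2}\Bigr).
\end{align*}
Reduce $\ell_0$ so that the second term is at most $r/8$. As $\delta^{1.02}\le r\le\delta$, the third is at most $r/8$ for small $\delta$. This proves \eqref{claim}.

Suppose that $|\Delta|$ reaches $\delta$ in $[0,\zeta]$, and let $t_r$ be the first time at which $|\Delta|=r$. There are at least $0.02\log_2(1/\delta)-1$ powers of two $r$ in $[\delta^{1.02},\delta]$. The corresponding intervals $[t_{r/2},t_r]$ have disjoint interiors, and at most $1/\ell_0$ of them are longer than $\ell_0$. On each of the others, $|\Delta|\le r$ and the increment of $\Delta$ has norm at least $r/2$. So the sum in \eqref{claim} is at least $1/(4C_2)$. By (b),
\[
0.02\log_2(1/\delta)-1-1/\ell_0\le4C_2\gamma_*\log_2(1/\delta).
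\]
With $\gamma_*=1/(400C_2)$, this is false for small $\delta$.
\end{proof}

\end{document}
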